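# The computational price of free knots in tensor product spline estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stone and Huang (2002) bounded the squared error of a free knot spline estimate of dimension $N$ by an approximation error plus $(\log n)N/n$, and asked whether the logarithm is needed. We study this question for bounded tensor product splines in $L\ge2$ variables, with equally many knots on each axis and no restriction on their spacing. In normal regression, logistic regression and density estimation, the minimax risk has order $N/n$ when $n^\delta\le N\le n$. If $N\ge n^{1/2+\delta}$, we attain this order in polynomial time. If $N\le n^{1/2-\delta}$, the best order attainable in polynomial time is exactly $(\log n)N/n$, provided that planted cliques are hard to detect in random $L$-uniform hypergraphs with $M$ vertices and edge density $M^{-o(1)}$. The upper bounds are unconditional oracle inequalities, and they extend to generalized regression with canonical link. We also characterize the functions that can be approximated at rate $J^{-p}$ with $J$ free knots per axis. For these classes the transition occurs at $p=L/2$.

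*MSC:* primary 62G08; secondary 62G07, 41A15, 68Q17

*Keywords:* Free knot splines; Tensor products; Generalized regression; Density estimation; Planted clique; Rates of convergence

## 1. Introduction

In extended linear modeling, an unknown function is estimated by maximizing a likelihood over a space of splines or their tensor products. The theory for knots fixed in advance was developed by Stone (1994) and Huang (2001). In practice the knots are chosen from the data, usually by stepwise methods, because a complete search is too expensive (Stone et al., 1997).

Stone and Huang (2002) analyzed the complete search. Under a bound on the mesh ratio, the condition $N^2/n\to0$ and further regularity conditions, they showed that likelihood selection of the knots gives the best approximation rate plus a term of order $(\log n)N/n$. Here $N$ is the dimension and $n$ is the sample size. They left open whether the logarithm is essential.

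We consider this question without the mesh ratio bound, so that the knots can cluster where the function requires it. In one variable the logarithm is then statistically necessary when $N$ is a fractional power of $n$ (Shen et al., 2022). In $L\ge2$ variables, a grid with $J$ intervals per axis has about $N=J^L$ coefficients but only about $LJ$ knots. The methods of Barron et al. (1999) therefore remove the logarithm, at the cost of searching exponentially many grids. The best polynomial time guarantee known to us comes from optimal trees (Donoho, 1997; Chatterjee and Goswami, 2021), and it retains the logarithm.

The purpose of this paper is to determine what can be achieved in polynomial time. The orders of the best worst-case risk over bounded splines are as follows.

| | $n^\delta\le N\le n^{1/2-\delta}$ | $n^{1/2+\delta}\le N\le n$ |
|---|---|---|
| All estimates | $N/n$ | $N/n$ |
| Polynomial time estimates | $(\log n)N/n$ | $N/n$ |

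The lower bound in the lower left entry is conditional on a planted clique hypothesis stated in Section 2. Everything else is unconditional. The main new results are that lower bound and the algorithm behind the lower right entry. We also describe the functions that these splines approximate at a given rate. This is classical in one variable (Petrushev, 1988) and less well understood in several (see Magueresse and Badia, 2025).

The threshold has a simple explanation. Divide the domain into $M^L\approx n$ cubes, and put a bump in each cube of an unknown subarray of side about $J$. The result is a spline with $O(J)$ knots per axis. A slice through the subarray has signal energy of order $J^{L-1}$, while its sum of squares fluctuates by $M^{(L-1)/2}$. Hence the slices can be found one at a time when $N\gg n^{1/2}$.

This example connects knot selection with submatrix detection. The closest earlier work is that of Ma and Wu (2015), who derived computational barriers for that problem from planted clique. For estimation under squared error their barrier gives no gap, and thresholding is optimal up to a logarithm. That remaining logarithm is our subject, and it requires signals whose strength per entry diverges. Our simulation step adapts the rejection methods of Ma and Wu (2015), Hajek et al. (2015) and Brennan et al. (2019).

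The algorithm draws on several existing ideas: screening by sums of squares (Johnstone and Lu, 2009), the energy increment argument of Frieze and Kannan (1999), truncation one axis at a time (De Lathauwer et al., 2000; Foucart et al., 2020), and gradient iteration with approximate projections (Hegde et al., 2015).

Our formulation differs from that of Stone and Huang in two further respects. Our estimates use a known bound on the target, and they may be discontinuous across knots. The lower bounds hold for splines of maximal smoothness, but these splines have unbounded mesh ratio. We make no hardness claim under a fixed mesh ratio bound.

Section 2 states the results, and Section 3 lists the properties of splines that we need. Section 4 proves the upper bounds and Section 5 the lower bounds. The Appendix proves the statements in Section 3.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue $L_2$ inner product and norm on $\mathscr U=[0,1]^L$, and $E_n$ for a sample average. Positive constants $c,C$ may change from line to line, and they do not depend on $n$, $J$ or the unknown function. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Finally, $a\preceq b$ means $a\le C(\log n)^Cb$.

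## 2. Main results

### 2.1. Basic setup and statement of the main theorem

Fix $L\ge2$ and $m\ge1$. For a partition $\pi$ of $[0,1]$ into intervals, let $|\pi|$ be the number of intervals. Their interior endpoints are the *knots*. A *grid* is a vector $\gamma=(\gamma_1,\dots,\gamma_L)$ of partitions. Its *size* is $|\gamma|=\max_l|\gamma_l|$, and its *cells* are the products of its intervals.

Let $\mathbb G_\gamma$ consist of the functions that on each cell are polynomials of degree less than $m$ in each variable. It contains all tensor product splines of order $m$ with these knots, whatever their multiplicities. Set
$$\mathbb G(J)=\bigcup_{|\gamma|\le J}\mathbb G_\gamma,\qquad N=J^L,\qquad \rho_J(\eta)=\inf_{g\in\mathbb G(J)}\|g-\eta\|.$$

We observe a random sample of size $n$ from the distribution of $(X,Y)$, where $X\in\mathscr U$.

**Condition 2.1.** There are a known twice continuously differentiable function $\psi$ on $\mathbb R$ with $\psi''>0$, and known constants $A,A'$, such that $E(Y\mid X)=\psi'(\eta(X))$, $\|\eta\|_\infty\le A$, and
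$$E\big[\exp(|Y-\psi'(\eta(X))|/A')\mid X\big]\le2.$$
Moreover, $X$ has a density $f_X$, possibly unknown, with $1/A'\le f_X\le A'$.

The log-likelihood is $\ell(g)=E_n[Yg(X)-\psi(g(X))]$.

Density estimation reduces to this setting. Given observations with density $e^\eta$, toss a fair coin $Y$ for each, and replace the observation by a uniform point if $Y=0$. This produces a logistic regression sample with logit $\eta$ and $f_X=(1+e^\eta)/2$.

The *standard models* are normal regression with unit variance and uniform design, logistic regression with uniform design, and density estimation. Let $\mathbb S(J)$ be the set of tensor product splines of order $m$ with simple knots, grid size at most $J$, and supremum norm at most $A$. In density estimation, all classes of functions are restricted to log-densities.

A procedure is a sequence of possibly randomized algorithms, one for each input size. It runs in *polynomial time* if it uses polynomially many arithmetic operations, comparisons, evaluations of square roots, $\exp$, $\psi$ and $\psi'$, and draws of uniform or normal variables. For an estimate, this includes the cost of evaluating it at a point.

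To state the hardness assumption, form a random hypergraph on $dM$ vertices by making each set of $d$ vertices an edge independently with probability $q=q_M\in(0,1/2]$. In the planted version, a uniformly chosen set of $dK$ vertices is then made complete.

**Hypothesis $\mathrm{PC}(d,q)$.** For every $\delta>0$ and every sequence of pairs $(M,K)$ with $M\to\infty$ and $M^\delta\le K\le M^{1/2-\delta}$, no polynomial time test distinguishes the two versions with both error probabilities tending to zero.

The *sparse planted clique hypothesis* is that $\mathrm{PC}(L,q)$ holds whenever $q=M^{-o(1)}$. For $L=2$ it concerns ordinary graphs.

**Theorem 2.1.** *Consider a standard model. Fix $\delta>0$, suppose that $n^\delta\le N\le n$, and set $R_n(\hat\eta)=\sup_{\eta\in\mathbb S(J)}E\|\hat\eta-\eta\|^2$.*

(i) *The infimum of $R_n$ over all estimates has order $N/n$.*

(ii) *If $N\ge n^{1/2+\delta}$, some polynomial time estimate has $R_n\lesssim N/n$.*

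(iii) *If $N\le n^{1/2-\delta}$, some polynomial time estimate has $R_n\lesssim(\log n)N/n$. Under the sparse planted clique hypothesis, every polynomial time estimate satisfies*
$$\liminf_n\frac{R_n(\hat\eta)}{(\log n)N/n}>0.$$

This follows from the next three theorems and the routine minimax bound in Section 5.1.

### 2.2. Oracle inequalities

Choose $j^*$ with $n\le2^{j^*}<2n$. A *lattice grid* has all its knots at multiples of $2^{-j^*}$. Let $\mathbb G^\circ(J)$ be the union of the $\mathbb G_\gamma$ over lattice grids of size at most $J$, and set $A_1=2m^LA$. The benchmark $\rho_J(\eta)$ still allows arbitrary knots.

**Theorem 2.2** (Complete search). *Suppose Condition 2.1 holds and $N\le n$. Let $\hat\eta$ maximize $\ell$ over $\{g\in\mathbb G^\circ(J):\|g\|_\infty\le A_1\}$. For $x>0$, with probability at least $1-e^{-x}$,*
$$\|\hat\eta-\eta\|^2\le C\left(\rho_J^2(\eta)+\frac{N+J\log n+x}{n}\right).$$

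**Theorem 2.3** (Polynomial time). *Suppose Condition 2.1 holds and $N\le n$.*

(i) *There is a polynomial time estimate in $\mathbb G^\circ(J)$ with $E\|\hat\eta-\eta\|^2\lesssim\rho_J^2(\eta)+(\log n)N/n$.*

(ii) *If $N\ge n^{1/2+\delta}$ for a fixed $\delta>0$, there is a polynomial time estimate in $\mathbb G^\circ(J)$ with*
$$E\|\hat\eta-\eta\|^2\lesssim\rho_J^2(\eta)+N/n.$$

Theorems 2.2 and 2.3(i) adapt the arguments of Barron et al. (1999) and Chatterjee and Goswami (2021) to our setting. We include their short proofs.

### 2.3. Computational lower bounds

**Theorem 2.4.** *Consider a standard model, suppose that $n^\delta\le N\le n^{1/2-\delta}$ for a fixed $\delta>0$, and let $\hat\eta$ be any polynomial time estimate, not necessarily a spline.*

(i) *Under the sparse planted clique hypothesis,*
$$\liminf_n\frac{n}{N\log n}\,\sup\Big\{E\|\hat\eta-\eta\|^2:\ \eta\in\mathbb S(J),\ \|\eta\|^2\le A^2(\log n)N/n\Big\}>0.$$

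(ii) *Suppose instead that $\mathrm{PC}(L,q)$ holds for every constant $q$, or that $\mathrm{PC}(L+1,1/2)$ holds. Then for all $C_0,c_0>0$ and all sufficiently large $n$,*
$$\sup_{\eta\in\mathbb S(J)}P\big(\|\hat\eta-\eta\|^2>C_0N/n\big)>e^{-c_0N}.$$

Part (ii) says that no polynomial time estimate has the property in Theorem 2.2. It uses only the customary constant density conjectures; see Brennan and Bresler (2020) and Luo and Zhang (2022).

The hypothesis in part (i) is stronger, since lowering $q$ makes detection easier. Exhaustive search for small cliques succeeds in polynomial time when $q\le M^{-c}$, but needs cliques of unbounded size when $q=M^{-o(1)}$. Polynomials of bounded degree $D$ also fail in the latter case. Indeed, a product of at most $D$ standardized edge indicators that involves $v$ vertices has planted mean at most $(K/M)^vq^{-D/2}$. These products are orthonormal under the null hypothesis, and the squared means of the nonconstant ones sum to $O(q^{-D}K^2/M)=o(1)$. This is evidence for the hypothesis, not a proof of it.

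### 2.4. Rates of convergence

For $p>0$, let $\mathbb A^p$ be the class of functions with $\|\eta\|_\infty\le A$ and $\rho_J(\eta)\le AJ^{-p}$ for all $J\ge1$. Proposition 3.1 describes this approximation property without reference to knots.

**Corollary 2.1.** *In a standard model, the minimax risk over $\mathbb A^p$ has order $n^{-2p/(2p+L)}$. If $p<L/2$, this order is attained in polynomial time. If $p>L/2$ and the sparse planted clique hypothesis holds, the best order attainable in polynomial time is $(n^{-1}\log n)^{2p/(2p+L)}$.*

We do not settle the boundary cases $N=n^{1/2+o(1)}$ and $p=L/2$.

## 3. Free knot splines and their tensor products

The statements in this section are proved in Appendix A. In Lemmas 3.1 and 3.2 we assume that $\|\eta\|_\infty\le A$ and $N\le n$.

Let $P_{l,\pi}$ be the orthogonal projection onto the functions that, in the variable $u_l$, are polynomials of degree less than $m$ on each interval of $\pi$. Projections for different axes commute, and $P_\gamma=\prod_lP_{l,\gamma_l}$ is the projection onto $\mathbb G_\gamma$. Hence
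$$\max_l\|f-P_{l,\gamma_l}f\|^2\le\|f-P_\gamma f\|^2\le\sum_l\|f-P_{l,\gamma_l}f\|^2.\tag{3.1}$$

We write $\vee$ for common refinement. A *coarsening* of a grid is obtained by deleting knots. To *trim* $g\in\mathbb G_\gamma$ is to replace it by zero on each cell where its root mean square exceeds $2A$.

**Lemma 3.1.** *There is an $\eta_J\in\mathbb G^\circ(J)$, with root mean square at most $A$ on each cell and $\|\eta_J\|_\infty\le A_1$, such that*
$$\bar\rho^2:=\|\eta_J-\eta\|^2\le\rho_J^2(\eta)+CJ/n.$$
*Trimming does not increase the distance to $\eta$, and a trimmed function is bounded by $A_1$.*

**Lemma 3.2** (Compression). *From a piecewise polynomial $f$ on any lattice grid, one can compute in polynomial time a function $f^*\in\mathbb G^\circ(J)$ with $\|f^*\|_\infty\le A_1$ and*
$$\|f^*-\eta\|^2\le8L(\|f-\eta\|^2+\bar\rho^2).$$

Let $\pi^i$ be the partition into $2^i$ equal intervals. For a *level* $j\in\{0,\dots,j^*\}^L$, set $|j|=\sum_lj_l$ and
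$$\alpha^j=(\pi^{j_1},\dots,\pi^{j_L}),\qquad \Delta_j=\prod_l\big(P_{l,\pi^{j_l}}-P_{l,\pi^{j_l-1}}\big),$$
where $P_{l,\pi^{-1}}=0$. The $\Delta_j$ are orthogonal projections, and their sum is the identity on every $\mathbb G^\circ(J)$.

**Lemma 3.3.** *Let $\gamma$ and $\alpha$ be lattice grids, with $|\gamma|\le J$.*

(i) *$P_\alpha$ maps $\mathbb G_\gamma$ into $\mathbb G_{\gamma'}$ for a coarsening $\gamma'$ of $\alpha$ of size at most $2J$.*

(ii) *$\Delta_j$ maps $\mathbb G_\gamma$ into $\mathbb G_{\gamma''}$ for a coarsening $\gamma''$ of $\alpha^j$ of size at most $4J$, computable from $\gamma$ in polynomial time. For $v\in\mathbb G_\gamma$, the support of $\Delta_jv$ has volume at most $(2J)^L2^{-|j|}$.*

For a dyadic interval $I$, let $W_I$ consist of the functions that vanish off $I$, are polynomials of degree less than $m$ on each half of $I$, and are orthogonal to all polynomials of degree less than $m$. Let $b_{lI}(\eta)$ be the norm of the function obtained by projecting $\eta$ onto $W_I$ in the variable $u_l$. Thus there is one coefficient for each slab $\{u_l\in I\}$.

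**Proposition 3.1.** *For $p>0$ and $\eta\in L_2(\mathscr U)$,*
$$\sup_{J\ge1}J^p\rho_J(\eta)\asymp\max_l\,\sup_{t>0}\ t\,\big(\#\{I:b_{lI}(\eta)>t\}\big)^{p+1/2}.$$

## 4. Proofs of the upper bounds

Condition 2.1 is assumed throughout this section. We may also assume that $n$ is large. If $V$ satisfies $E(|V|^r\mid X)\le r!\,C^r$ for $r\ge2$, and $v$ is a fixed bounded function, Bernstein's inequality gives
$$|(E_n-E)[Vv(X)]|\le C\left(\|v\|\sqrt{x/n}+\|v\|_\infty\,x/n\right)\tag{4.1}$$
with probability at least $1-2e^{-x}$.

### 4.1. Complete search and trees

**Lemma 4.1.** *Consider $Q$ linear spaces of bounded functions, each of dimension at most $D\ge1$, and set $r^2=(D+\log Q+x)/n$. With probability at least $1-e^{-x}$, every $g$ in their union with $\|g\|_\infty\le A_1$ satisfies*
$$-C\|g-\eta\|^2-Cr^2\le\ell(g)-\ell(\eta)\le-c\|g-\eta\|^2+Cr^2.$$

**Proof.** Set $h=g-\eta$ and $\varepsilon=Y-\psi'(\eta(X))$. By Taylor's theorem, $\ell(g)-\ell(\eta)$ lies between $E_n(\varepsilon h)-CE_nh^2$ and $E_n(\varepsilon h)-cE_nh^2$.

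Fix $t\ge1$. Adjoin $\eta$ to each space, and give the result the norm $|v|_*=\max(\|v\|/(tr),\|v\|_\infty)$. The unit ball has a $1/4$-net with at most $9^{D+1}$ points. By (4.1) and a union bound, with probability at least $1-e^{-x}$,
$$|E_n(\varepsilon v)|+|(E_n-E)(vv')|\le Ctr^2$$
for all pairs $v,v'$ in each net, where $C$ does not depend on $t$. The supremum of a linear or bilinear form over the unit ball is at most twice its maximum over the net. Since $|h|_*\le\|h\|/(tr)+C$, we get
$$|E_n(\varepsilon h)|\le Cr\|h\|+Ctr^2,\qquad|(E_n-E)h^2|\le C\|h\|^2/t+Ctr^2.$$
As $Eh^2\asymp\|h\|^2$, it suffices to take $t$ to be a large constant. □

**Proof of Theorem 2.2.** Apply Lemma 4.1 with $D=m^LN$ and $Q\le(2n)^{LJ}$. Then use $\ell(\hat\eta)\ge\ell(\eta_J)$ and Lemma 3.1. □

**Proof of Theorem 2.3(i).** Consider the partitions of $\mathscr U$ into at most $N$ boxes obtained by repeatedly splitting a box along a lattice hyperplane. There are at most $(Cn)^N$ of them, and they include all lattice grids of size at most $J$.

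On each box, rescaled to the unit cube, allow the polynomials whose coefficient vectors in the orthonormal Legendre basis have entries in $n^{-1}\mathbb Z$ and length at most $A$. There are polynomially many such polynomials, and they are bounded by $A_1$; see (A.1). The resulting class contains a function within $C/n$ of $\eta_J$.

The log-likelihood is a sum over boxes. Its maximum over this class can therefore be found by dynamic programming, with one state for each lattice box and each number of pieces. By Lemma 4.1, the maximizer has squared error at most $C[\bar\rho^2+(N\log n+x)/n]$ with probability at least $1-e^{-x}$. Integrate over $x$ and apply Lemma 3.2. □

### 4.2. Finding a grid for the residuals

Fix a function $g$ with $\|g\|_\infty\le A_1$, and set
$$V=Y-\psi'(g(X)),\qquad F=f_X\,[\psi'(\eta)-\psi'(g)].$$
Then $\|F\|_\infty\le C$ and $E[Vv(X)]=\langle F,v\rangle$.

A *batch* is a set of $n'$ previously unused observations, where $n\preceq n'$. A batch can be divided into $(\log n)^C$ smaller batches. Write $Z(v)$ for the average of $Vv(X)$ over a batch. By (4.1), for each fixed $v$,
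$$|Z(v)-\langle F,v\rangle|\preceq\|v\|n^{-1/2}+\|v\|_\infty n^{-1}\tag{4.2}$$
except with probability $n^{-b}$, where $b$ is any prescribed constant.

**Lemma 4.2** (Estimating an energy). *Take $D\preceq n$ disjoint boxes, each of volume at least $\omega$, where $1/\omega\preceq n$. Let $P$ project onto the functions that are polynomials of degree less than $m$ in each variable on each box and vanish elsewhere. Set $\mathcal E=\|PF\|^2$. From two batches one can compute $\hat{\mathcal E}$ such that, with probability at least $1-n^{-5}$,*
$$|\hat{\mathcal E}-\mathcal E|\preceq\sqrt{\mathcal E/n}+\sqrt D/n.$$

**Proof.** Let $(e_a)$ be the orthonormal Legendre basis on the boxes, so that $\|e_a\|_\infty\preceq n^{1/2}$. Let $Z,Z'$ be the averages over the two batches. Set
$$z=\sum_aZ(e_a)e_a,\qquad\hat{\mathcal E}=Z'(z).$$
By (4.2), all coefficients of $z-PF$ are $\preceq n^{-1/2}$. At most $m^L$ basis functions are nonzero at any point, and $\|PF\|_\infty\le C$. Therefore $\|z\|\preceq\sqrt{\mathcal E}+\sqrt{D/n}$ and $\|z\|_\infty\preceq1$. Since $\langle F,z\rangle=Z(PF)$,
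$$\hat{\mathcal E}-\mathcal E=[Z'(z)-\langle F,z\rangle]+[Z(PF)-\langle F,PF\rangle].$$
Apply (4.2) to both terms, conditioning on $z$ in the first. □

In the next two lemmas, $J$ is any integer with $n^{1/2+\delta}\le J^L\lesssim n$, and
$$\sigma^2=\|F\|^2+J^L/n.$$
We may assume that $\delta\le1/4$.

**Lemma 4.3** (Coarsening a given grid). *Let $1/\theta\preceq1$ be a positive integer, and let $\alpha$ be a lattice grid with $\preceq n$ cells. Suppose that, for a given $\omega$ with $1/\omega\preceq n$, the cells of volume less than $\omega$ have total volume at most $\theta J^L/n$.*

*From one batch one can compute in polynomial time a coarsening $\hat\gamma$ of $\alpha$, of size at most $J/\theta$, with the following property. With probability $1-O(n^{-3})$,*
$$|\langle F,v-P_{\hat\gamma}v\rangle|\le C\sqrt\theta\,\sigma\|v\|$$
*for every coarsening $\gamma$ of $\alpha$ of size at most $J$ and every $v\in\mathbb G_\gamma$. The constant $C$ does not depend on $\theta$.*

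**Proof.** Number the axes so that $|\alpha_1|\ge\dots\ge|\alpha_L|$. We choose $\hat\gamma_1,\dots,\hat\gamma_L$ in turn, using two new batches each time.

At step $l$, for a coarsening $\pi$ of $\alpha_l$, let $Q_\pi$ be the projection for the grid
$$(\hat\gamma_1,\dots,\hat\gamma_{l-1},\pi,\alpha_{l+1},\dots,\alpha_L),$$
and set $\mathcal E(\pi)=\|Q_\pi F\|^2$. This is a sum over the intervals $I$ of $\pi$ of terms that depend only on $I$. Each term involves $D$ boxes, where by the ordering of the axes $D\preceq J^{l-1}n^{(L-l)/L}$. Both $J$ and $n^{1/L}$ are at most $J^2n^{-2\delta/L}$. Since $L\ge2$, it follows that
$$\sqrt D\preceq J^{L-1}n^{-\delta/2}.\tag{4.3}$$

For each of the $O(n^2)$ possible intervals, discard the boxes of volume less than $\omega$ and estimate the energy $\mathcal E_I$ in the others by Lemma 4.2. With probability $1-O(n^{-3})$, all the errors are at most $\theta\mathcal E_I+\lambda\sqrt D/n$, where $\lambda\preceq1$.

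Let $\hat{\mathcal E}(\pi)$ be the sum of these estimates over $I\in\pi$. The discarded boxes are unions of cells of $\alpha$ of volume less than $\omega$, so together they carry energy at most $C\theta J^L/n$. Thus (4.3) gives, for large $n$,
$$|\hat{\mathcal E}(\pi)-\mathcal E(\pi)|\le C\theta\sigma^2\qquad\text{whenever }|\pi|\le2J/\theta.\tag{4.4}$$

Since $\hat{\mathcal E}$ is additive over intervals, dynamic programming computes
$$\Phi(i)=\max_{|\pi|\le iJ}\hat{\mathcal E}(\pi),\qquad1\le i\le1/\theta+1.$$
Choose $i\le1/\theta$ to minimize $\Phi(i+1)-\Phi(i)$, and let $\hat\gamma_l$ attain $\Phi(i)$. By (4.4) the $1/\theta$ increments sum to at most $C\sigma^2$, so the smallest is at most $C\theta\sigma^2$. For any $\gamma$ as in the statement, $|\hat\gamma_l\vee\gamma_l|\le(i+1)J$. Using (4.4) again, we obtain
$$\|(Q_{\hat\gamma_l\vee\gamma_l}-Q_{\hat\gamma_l})F\|^2=\mathcal E(\hat\gamma_l\vee\gamma_l)-\mathcal E(\hat\gamma_l)\le C\theta\sigma^2.\tag{4.5}$$

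Given $v\in\mathbb G_\gamma$, set $v_0=v$ and $v_l=P_{l,\hat\gamma_l}v_{l-1}$. The function $v_{l-1}-v_l$ has norm at most $\|v\|$ and lies in the range of the projection in (4.5). Hence $|\langle F,v_{l-1}-v_l\rangle|\le C\sqrt\theta\,\sigma\|v\|$. Summing over $l$ completes the proof. □

The full lattice has about $n^L$ cells, which is too many for Lemma 4.3. We get around this by treating each level separately.

**Lemma 4.4.** *Fix $\epsilon>0$. From one batch one can compute in polynomial time a lattice grid $\hat\gamma$ of size at most $C_\epsilon J$ such that, with probability at least $1-n^{-2}$,*
$$|\langle F-P_{\hat\gamma}F,v\rangle|\le\epsilon\sigma\|v\|\qquad\text{for all }v\in\mathbb G^\circ(J).$$

**Proof.** Let $H=(j^*+1)^L$ be the number of levels. Call $j$ *coarse* if $2^{|j|}\le nH^4$, and *fine* otherwise. For each coarse $j$, apply Lemma 4.3 to $\alpha^j$, with $12J$ in place of $J$, $\theta=H^{-4}$ and $\omega=1/(nH^4)$. Call the resulting grid $\gamma^j$, and set
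$$\tilde F=\sum_{j\text{ coarse}}\Delta_jP_{\gamma^j}F.$$
For $w\in\mathbb G^\circ(3J)$,
$$\langle F-\tilde F,w\rangle=\sum_{j\text{ coarse}}\langle F,\Delta_jw-P_{\gamma^j}\Delta_jw\rangle+\sum_{j\text{ fine}}\langle F,\Delta_jw\rangle.$$
Each coarse term is at most $CH^{-2}\sigma\|w\|$ in absolute value, by Lemmas 3.3(ii) and 4.3. So is each fine term, because $F$ is bounded and the support of $\Delta_jw$ has volume at most $(6J)^L/(nH^4)$. Consequently
$$|\langle F-\tilde F,w\rangle|\le C\sigma\|w\|/H.\tag{4.6}$$

The function $\tilde F$ is unknown. However, by Lemma 3.3(ii) it belongs to $\mathbb G_\alpha$ for a lattice grid $\alpha$, computable from the $\gamma^j$, of size at most $48JH^5$.

Let $v\in\mathbb G^\circ(J)$. By Lemma 3.3(i), $w=v-P_\alpha v$ belongs to $\mathbb G^\circ(3J)$. It is also orthogonal to $\tilde F$. Thus (4.6) yields
$$|\langle F,v-P_\alpha v\rangle|\le C\sigma\|v\|/H.$$

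Finally apply Lemma 4.3 to $\alpha$, using a new batch, $2J$ in place of $J$, a small constant $\theta$, and $\omega=\theta/[n(48H^5)^L]$. By Lemma 3.3(i), its conclusion applies to $P_\alpha v$. The resulting grid $\hat\gamma$ is a coarsening of $\alpha$, so $P_{\hat\gamma}P_\alpha=P_{\hat\gamma}$, and
$$|\langle F,P_\alpha v-P_{\hat\gamma}v\rangle|\le C\sqrt\theta\,\sigma\|v\|.$$
Add the last two inequalities and note that $H\to\infty$. The total failure probability is $O(Hn^{-3})$. □

### 4.3. Proof of Theorem 2.3(ii)

*One step.* Suppose the current estimate $g\in\mathbb G^\circ(J_g)$ is bounded by $A_1$, with $J_g\lesssim J$. Set $J'=J_g+J$ and $h=\eta-g$. There are constants $0<c_1\le C_1$, depending only on $\psi,A,A',A_1$, such that
$$Fh\ge c_1h^2,\qquad|F|\le C_1|h|.$$

Apply Lemma 4.4 with $J'$ in place of $J$ and $\epsilon=c_1/(4C_1)$. From another batch, of size $n'$, form $z=\sum_aZ(e_a)e_a$, where $(e_a)$ is an orthonormal basis of $\mathbb G_{\hat\gamma}$. Given $g$ and $\hat\gamma$, the function $z$ has mean $P_{\hat\gamma}F$, and
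$$E\|z-P_{\hat\gamma}F\|^2\le CJ'^L/n'.$$
Set $\kappa=c_1/(2C_1^2)$. The new estimate $g^+$ is obtained by trimming $g+\kappa z$ on the common refinement of the two grids. This refinement has size at most $CJ'$.

The function $v=\eta_J-g$ lies in $\mathbb G^\circ(J')$, and $\|h-v\|=\bar\rho$. On the event in Lemma 4.4,
$$\begin{aligned}\langle P_{\hat\gamma}F,h\rangle&\ge c_1\|h\|^2-\epsilon\big(C_1\|h\|+(J'^L/n)^{1/2}\big)(\|h\|+\bar\rho)-C_1\|h\|\bar\rho\\&\ge\tfrac12c_1\|h\|^2-C(\bar\rho^2+J'^L/n).\end{aligned}$$
Expand $\|h-\kappa z\|^2$ and use $\|P_{\hat\gamma}F\|\le C_1\|h\|$. Trimming does not increase the error, and it keeps the error bounded on the exceptional event. Hence
$$E\big(\|g^+-\eta\|^2\mid g\big)\le(1-\beta)\|g-\eta\|^2+C(\bar\rho^2+J'^L/n'),\tag{4.7}$$
where $\beta=c_1^2/(4C_1^2)$. Note that $\beta$ does not depend on $J'/J$.

*One round.* Fix an integer $T$ with $8L(1-\beta)^T\le1/2$. A round starts from a function in $\mathbb G^\circ(J)$, takes $T$ steps, and then compresses the result by Lemma 3.2. Since $T$ is constant, the estimates within a round have grid size $O(J)$. By (4.7), a round takes mean squared error $e$ to at most
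$$e/2+C(\bar\rho^2+N/n').$$

*Allocation of the sample.* Start from zero and perform rounds numbered $i=j^*,j^*-1,\dots,1$. Give each step of round $i$ two batches of size $\lfloor n/(4Ti^2)\rfloor$. This uses at most $n$ observations. The final mean squared error is at most
$$2^{-j^*}A^2+C\sum_{i\ge1}2^{-i}\left(\bar\rho^2+\frac{i^2N}{n}\right)\lesssim\rho_J^2(\eta)+\frac Nn.\qquad\square$$

## 5. Proofs of the lower bounds

Let $B_1$ and $B_2$ be the tensor product B-splines of order $m$, with simple knots at multiples of $1/(2m)$, supported on $[0,1/2]^L$ and $[1/2,1]^L$. For small $a>0$ there is an $a'\asymp a$ such that
$$\phi_a=aB_1-a'B_2\qquad\text{satisfies}\qquad\int_{\mathscr U}e^{\phi_a}=1.$$

Divide $\mathscr U$ into $M^L$ equal cubes, indexed by $\{1,\dots,M\}^L$. For a set $S$ of cubes, let $\eta_S$ be a rescaled copy of $\phi_a$, of the same height, on each cube in $S$, and zero elsewhere. Then $\eta_S$ is a spline with simple knots, and it is a log-density.

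### 5.1. The minimax bound

Take $M=\lfloor J/(2m)\rfloor$ and $a=c\sqrt{N/n}$ with $c$ small. Every $\eta_S$ then lies in $\mathbb S(J)$ and has $\|\eta_S\|^2\le A^2N/n$.

Adding one cube to $S$ changes $\eta_S$ on that cube by a squared $L_2$ distance of order $a^2M^{-L}$. It changes the law of one observation by a squared Hellinger distance of at most $Ca^2M^{-L}\le1/(2n)$. Assouad's lemma (Tsybakov, 2009, Chapter 2) shows that every estimate has risk at least a constant multiple of $a^2\asymp N/n$ at some $\eta_S$. Together with Theorem 2.2, this proves Theorem 2.1(i).

### 5.2. From an array to a sample

From now on, fix $\phi=\phi_a$ with $a$ constant and $\|\phi\|_\infty\le A$. For an integer $M$ with $M^L\le n$, set
$$k=n/M^L,\qquad K=\lfloor(J-1)/(4m+2)\rfloor.$$
Call $S=S_1\times\dots\times S_L$ *admissible* if $K/2\le\#S_l\le2K$ for each $l$. In that case $\eta_S$ needs at most $2K(2m+1)$ knots per axis. Therefore
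$$\eta_S\in\mathbb S(J),\qquad\#S\le N,\qquad\|\eta_S\|^2\le A^2kN/n.\tag{5.1}$$

A *null array* has independent Bernoulli($q$) entries indexed by the cubes. An array *planted at $S$* is obtained from it by setting the entries in $S$ to one. Let $\mathbf P_S$ be the law of a sample of size $n$ when $\eta=\eta_S$, and set $B=1/q-1\ge1$.

**Lemma 5.1.** *There are constants $a_1,a_2,\dots$ and a polynomial time procedure that turns an array into a sample of size $n$ with the following property. If the array is planted at an admissible $S$, the law $\tilde{\mathbf P}_S$ of the output satisfies*
$$\tilde{\mathbf P}_S(\Omega)\le\mathbf P_S(\Omega)^{1/2}\exp\big(2NB^{-r}e^{a_rk}\big)+o(1)\tag{5.2}$$
*uniformly over integers $r\ge1$ and events $\Omega$. The events may also involve independent randomization.*

**Proof.** In each standard model, the cube containing an observation is uniformly distributed, whatever $S$ is. Given that cube, the rescaled observation has a fixed law $\mu_1$ if the cube is in $S$, and a fixed law $\mu_0$ otherwise. The ratio $d\mu_1/d\mu_0$ has finite moments of all positive and negative orders.

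Assign the $n$ observations to cubes independently and uniformly. For a cube that receives $\nu$ of them, set
$$Q_i=\mu_i^{\otimes\nu},\qquad\Lambda=dQ_1/dQ_0,\qquad\xi=Q_1(\Lambda>B),\qquad w=\Lambda1\{\Lambda\le B\}+\xi.$$
Then $w$ is a probability density relative to $Q_0$, and $qw\le1$. If the array entry is one, draw the $\nu$ observations from $w\,dQ_0$. If it is zero, draw them from $(1-qw)(1-q)^{-1}dQ_0$.

Neither draw requires computing $\xi$. For the first, draw from $Q_1$, and replace the result by a draw from $Q_0$ if $\Lambda>B$. For the second, draw from $Q_0$ and reject with probability $q(\Lambda1\{\Lambda\le B\}+1\{\Lambda'>B\})$, where $\Lambda'$ comes from an independent draw from $Q_1$. The acceptance probability is $1-q\ge1/2$. In density estimation, $\mu_1$ is itself sampled by rejection. Stopping every rejection loop after $n$ trials changes the joint law by $o(1)$ in total variation, so we analyze the procedure without stopping.

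A cube outside $S$ has a Bernoulli($q$) entry, so its observations have exactly the law $Q_0$. For a cube in $S$, the density of the simulated law relative to $Q_1$ is $1\{\Lambda\le B\}+\xi/\Lambda$. Set
$$b=\int\Big(\frac{d\mu_0}{d\mu_1}\Big)^2d\mu_1,\qquad b_r=\int\Big(\frac{d\mu_1}{d\mu_0}\Big)^rd\mu_1,\qquad a_r=bb_r.$$
By Markov's inequality, $\xi\le B^{-r}b_r^\nu$. The second moment of the above density under $Q_1$ is therefore at most
$$1+2\xi+\xi^2b^\nu\le1+3B^{-r}a_r^\nu.$$

For $S'\subset S$, the number $\nu(S')$ of observations in $S'$ is binomial with mean $k\#S'$. Hence $Ea_r^{\nu(S')}\le\exp(a_rk\#S')$. Expanding the product over the cubes in $S$ gives
$$\int\Big(\frac{d\tilde{\mathbf P}_S}{d\mathbf P_S}\Big)^2d\mathbf P_S\le\sum_{S'\subset S}(3B^{-r})^{\#S'}Ea_r^{\nu(S')}\le\big(1+3B^{-r}e^{a_rk}\big)^N.$$
Now (5.2) follows from the Cauchy–Schwarz inequality. □

### 5.3. From an estimate to a test

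**Lemma 5.2.** *Suppose $N\ge n^\delta$. There are a constant $\zeta>0$, not depending on $k$ or $q$, and a polynomial time test based on an array and an estimate $\hat\eta$, which may depend on the array, with these properties.*

(i) *For a null array, the test declares "planted" with probability at most $e^{-cN}$ for large $n$.*

(ii) *If the array is planted at an admissible $S$ and $\|\hat\eta-\eta_S\|^2\le\zeta kN/n$, the test declares "planted" with conditional probability $1-o(1)$.*

**Proof.** Fix a box on which $\phi$ is at least a positive constant $c_2$. In each cube, evaluate $\hat\eta$ at an independent uniform point of the copy of this box. Mark the cube if the value exceeds $c_2/2$.

Let $\hat S_l$ consist of the indices whose slice along axis $l$ contains at least $\frac12(K/2)^{L-1}$ marked cubes. Declare "planted" if $K/4\le\#\hat S_l\le4K$ for all $l$ and at least three quarters of the array entries in $\prod_l\hat S_l$ equal one.

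For a null array, Hoeffding's inequality bounds the probability that any product set with these properties exists by
$$(M+1)^{4LK}\exp\big(-(K/4)^L/8\big).$$
Since $K^L\asymp N$ and $K^{L-1}/\log n\to\infty$, this proves (i).

For (ii), call a cube an error if it is marked and outside $S$, or unmarked and in $S$. Given $\hat\eta$, errors occur independently, and their expected number is at most $CM^L\|\hat\eta-\eta_S\|^2\le C\zeta N$. By Chebyshev's inequality there are at most $2C\zeta N$ errors with probability $1-o(1)$.

Each element of $\hat S_l\triangle S_l$ accounts for at least $\frac12(K/2)^{L-1}$ errors in its slice. Thus $\#(\hat S_l\triangle S_l)\le C'\zeta K$. If $\zeta$ is small, the size conditions hold, and at least three quarters of $\prod_l\hat S_l$ lies in $S$. □

### 5.4. Proof of Theorem 2.4

Given an $L$-uniform hypergraph on $LM$ vertices, split the vertices into $L$ blocks of size $M$. The edges with one vertex in each block define an array. Without a clique this is a null array. With a clique of size $LK$, it is planted at a set $S$ that is admissible with probability tending to one.

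Simulate a sample by Lemma 5.1, compute $\hat\eta$, and apply the test in Lemma 5.2. We shall take $M=\lfloor(n/k_0)^{1/L}\rfloor$ with $1\le k_0=o(\log n)$. Then $k_0\le k\le2k_0$ and $M^{\delta/2}\le K\le M^{1/2-\delta/2}$ for large $n$, and the whole procedure takes time polynomial in $M$. Set
$$\Omega_S=\{\|\hat\eta-\eta_S\|^2>\zeta kN/n\}.$$
To contradict $\mathrm{PC}(L,q)$, it suffices to show that $\tilde{\mathbf P}_S(\Omega_S)\to0$ along a subsequence, uniformly over admissible $S$.

(i) Suppose that along a subsequence the supremum in the statement is at most $\epsilon_n(\log n)N/n$, where $\epsilon_n\to0$. We may assume $\epsilon_n\ge1/\log n$. Take $k_0=\epsilon_n^{1/2}\log n$. By (5.1) the risk bound applies to $\eta_S$, so Markov's inequality gives $\mathbf P_S(\Omega_S)\le\epsilon_n^{1/2}/\zeta$.

Since $k=o(\log n)$, we can let $r=r_n\to\infty$ so slowly that $a_rk\le\log n$. Take $B=n^{2/r}$. Then $q=M^{-o(1)}$, and the exponent in (5.2) is at most $2N/n$. Hence $\tilde{\mathbf P}_S(\Omega_S)\to0$, contrary to the sparse planted clique hypothesis.

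(ii) Suppose the conclusion fails for infinitely many $n$. Take $k_0=\max(1,C_0/\zeta)$, so that $\mathbf P_S(\Omega_S)\le e^{-c_0N}$. Take $r=1$ and $q=2^{-s}$, where the constant integer $s$ is so large that $2B^{-1}e^{2a_1k_0}\le c_0/4$. Then (5.2) gives
$$\tilde{\mathbf P}_S(\Omega_S)\le e^{-c_0N/4}+o(1),$$
which contradicts $\mathrm{PC}(L,2^{-s})$.

The same test contradicts $\mathrm{PC}(L+1,1/2)$. Form an array with $L+1$ axes from such a hypergraph. For each set of $s$ indices on the last axis, multiply the corresponding slices entrywise and test the product. Declare "planted" if any of these at most $M^s$ tests does so.

Without a clique, each product is a null array with $q=2^{-s}$, so the error probability is at most $M^se^{-cN}\to0$. With a clique, any set of $s$ clique indices gives a planted array, which is detected with probability tending to one. □

### 5.5. Proof of Corollary 2.1

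A function in $\mathbb S(J)$ with $\|\eta\|\le AJ^{-p}$ belongs to $\mathbb A^p$. Indeed, $\rho_{J'}(\eta)\le\|\eta\|$ for $J'<J$, and $\rho_{J'}(\eta)=0$ for $J'\ge J$.

First take $J=\lfloor n^{1/(2p+L)}\rfloor$, so that $N/n\le J^{-2p}\asymp N/n$. Theorem 2.2 and Section 5.1 give the minimax order. If $p<L/2$, Theorem 2.3(ii) applies.

If $p>L/2$, take $J=\lfloor(n/\log n)^{1/(2p+L)}\rfloor$. Then $(\log n)N/n\le J^{-2p}\asymp(\log n)N/n$. Theorems 2.3(i) and 2.4(i) give the matching bounds. □

## Appendix A. Proofs of the results in Section 3

Expansion in Legendre polynomials shows that, on any box $R$, a polynomial $g$ of degree less than $m$ in each variable satisfies
$$\sup_R|g|\le m^L\Big(\frac1{\operatorname{vol}(R)}\int_Rg^2\Big)^{1/2}.\tag{A.1}$$

**Proof of Lemma 3.1.** Let $|\gamma|\le J$ and $g=P_\gamma\eta$. By (A.1), $\|g\|_\infty\le m^LA$. Move each knot to a nearest lattice point, obtaining a grid $\tilde\gamma$.

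If all sides of a cell of $\gamma$ have length at least $2^{-j^*}$, use its polynomial on the moved cell. Use zero on the other moved cells. In the first case the moved cell lies within the twofold dilation of the original cell, so the resulting function is bounded by $C$. It agrees with $g$ except within distance $2^{-j^*}$ of a knot hyperplane, a set of volume at most $2LJ/n$. Therefore
$$\|P_{\tilde\gamma}\eta-\eta\|^2\le\|P_\gamma\eta-\eta\|^2+CJ/n.$$
Let $\eta_J$ be the best projection of $\eta$ over the lattice grids of size at most $J$. Projection does not increase the root mean square on any cell, so $\eta_J$ has the stated properties.

On a cell where a function has root mean square above $2A$, its root mean square distance from $\eta$ exceeds $A$. That of zero is at most $A$. Together with (A.1), this proves the assertions about trimming. □

**Proof of Lemma 3.2.** For each $l$, choose a lattice partition $\gamma_l$ with at most $J$ intervals that minimizes $\|f-P_{l,\gamma_l}f\|^2$. The criterion is a sum over intervals of integrals of piecewise polynomials, so dynamic programming does this in polynomial time.

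Each minimum is at most $\|f-\eta_J\|^2$. By (3.1), $\|f-P_\gamma f\|\le\sqrt L\,\|f-\eta_J\|$, and hence
$$\|P_\gamma f-\eta\|\le2\sqrt L\,(\|f-\eta\|+\bar\rho).$$
Trim $P_\gamma f$ to obtain $f^*$. □

**Proof of Lemma 3.3.** The spaces and operators are tensor products, so it suffices to consider one axis.

Projection onto $\alpha_l$ leaves a piecewise polynomial unchanged on every interval of $\alpha_l$ that has no knot of $\gamma_l$ in its interior. Keep the knots of $\gamma_l$ that belong to $\alpha_l$, and replace each other knot by the endpoints of the interval of $\alpha_l$ that contains it. This gives $\gamma_l'$ and proves (i).

Applying (i) to $\pi^{j_l}$ and $\pi^{j_l-1}$ gives $\gamma''_l$. For $j_l\ge1$, the difference of the two projections vanishes outside at most $J-1$ intervals of length $2^{1-j_l}$. The bound $2J2^{-j_l}$ on the length of the support is trivial for $j_l=0$. This proves (ii). □

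**Proof of Proposition 3.1.** By (3.1), $\rho_J(\eta)\asymp\max_l\rho_{lJ}$, where $\rho_{lJ}=\inf_{|\pi|\le J}\|\eta-P_{l,\pi}\eta\|$. We may therefore fix $l$ and follow the univariate argument (see DeVore, 1998), regarding $\eta$ as a function of $u_l$ with values in a Hilbert space. Set $1/\tau=p+1/2$.

The polynomials of degree less than $m$ and the spaces $W_I$ form an orthogonal decomposition of $L_2[0,1]$. Suppose the right side in the proposition is at most one. Then the $i$th largest coefficient is at most $i^{-p-1/2}$. Keep the polynomial part and the $\lfloor(J-1)/3\rfloor$ largest terms. The result has at most $J$ pieces and squared error at most $CJ^{-2p}$.

Conversely, suppose that $\rho_{lJ}<J^{-p}$ for all $J$. Let $f$ be a polynomial in $u_l$ of degree less than $m$ on an interval $I_0$, and zero elsewhere. Then $b_{lI}(f)=0$ for all but two dyadic intervals of each length, and (A.1) gives
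$$b_{lI}(f)\le C\min\big(|I|/|I_0|,\ |I_0|/|I|\big)^{1/2}\|f\|.$$
Fix $0<s<\min(1,\tau)$. Summing over lengths, and then over pieces by Hölder's inequality, shows that a function $f$ with $J$ pieces satisfies
$$\sum_Ib_{lI}(f)^s\le CJ^{1-s/2}\|f\|^s.\tag{A.2}$$

Choose $g_i$ with at most $2^i$ pieces and $\|\eta-g_i\|\le2^{-ip}$. All coefficients of $g_0$ vanish. Applying (A.2) to successive differences gives $\sum_Ib_{lI}(g_i)^s\le C2^{i(1-s/\tau)}$. Combining this with Bessel's inequality for $\eta-g_i$, we obtain
$$\#\{I:b_{lI}(\eta)>t\}\le Ct^{-s}2^{i(1-s/\tau)}+Ct^{-2}2^{-2ip}.$$
For $t<1$, choosing $2^i\asymp t^{-\tau}$ bounds the right side by $Ct^{-\tau}$. For $t\ge1$ the count is zero, since $b_{lI}(\eta)\le\rho_{l1}<1$. Both sides of the proposition are homogeneous in $\eta$, so the proof is complete. □
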